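\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\tr}{^{\mathsf{T}}}

\begin{document}
\title{The Exponential Energy Cost of Security in Random Interference Channels With Colluding Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how the energy needed for confidential communication grows with the number $K$ of users of a Gaussian interference channel whose unintended receivers pool their observations. The single-antenna transmitters share no secret randomness. The gains are independent unit-variance Gaussians, fixed in time and known to all nodes. Cross gains have mean zero, and direct gains may have mean up to a small constant times $\sqrt K$. If each message must be hidden from the other $K-1$ receivers jointly, we prove that with high probability the minimum energy per secret bit is $e^{\Theta(K)}$. The lower bound holds for every code. Against coalitions of $K-u$ receivers, the energy lies between $e^{cK/u}/u$ and $(2u)^{CK/u}$ for absolute constants $c$ and $C$. It is therefore polynomial if a fixed fraction of the receivers stays out of the coalition, and superpolynomial if only $o(K/\log K)$ do. The scheme uses dithered lattice jamming. The converse uses Gaussian isoperimetry to find a linear combiner with which the coalition imitates the intended receiver.
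\end{abstract}

\section{Introduction}\label{intro}
A wireless transmission reaches many receivers besides the one it is meant for. Cryptography protects it through keys or computational assumptions, whereas wiretap codes \cite{wyner,csiszar} rely only on the channel. In interference networks, the transmitters can also protect one another by jamming. Structured jamming is particularly effective, since it can be aligned so that it harms an eavesdropper more than the intended receiver \cite{he,koyluoglu,xie14}. For the $K$-user interference channel with non-colluding receivers, Xie and Ulukus \cite{xie15} showed that the sum secure degrees of freedom equal $K(K-1)/(2K-1)$ for almost all gains. Multi-antenna eavesdroppers have been countered with artificial noise \cite{goel} and with a multi-antenna jammer \cite{nafea}.

Degrees of freedom describe a fixed network as the SNR tends to infinity. They do not tell us how much SNR a large network needs. Babaheidarian, Salimi and Papadimitratos \cite{source} asked for security that scales to any number of users, works at finite SNR, and needs no external helper. They proposed a scheme based on nested lattices and cooperative jamming. Their definition of secrecy hides each message from all the other receivers jointly, although their leakage analysis treats one receiver at a time. To our knowledge, it has remained open whether any scheme meets the joint requirement at an SNR that grows moderately with $K$.

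In this work, we show that the answer is negative for random Gaussian gains whose direct links are at most a small constant times $\sqrt K$ in mean. The minimum energy per secret bit, the reciprocal of the secrecy capacity per unit cost \cite{elhalabi}, is $e^{\Theta(K)}$. The upper bound is not immediate either, since the coalition has $K-1$ antennas and the intended receiver has one. We also treat every smaller coalition size, and we determine the exponent up to a logarithmic factor. This shows roughly how many non-colluding receivers, or external helpers, are needed to make the cost polynomial.

Several of our tools come from earlier work. Aligning the jamming signals only at the intended receiver is the blind cooperative jamming of \cite{blind}. Our Fourier bound on the leakage is a flatness-factor argument in the manner of \cite{ling}. The converse needs a subset sum that meets a number of constraints proportional to $K$. Exponentially accurate random subset sums go back to Lueker \cite{lueker} in one dimension; see \cite{becchetti} for higher dimensions and \cite{turner} for signed sums. As in \cite{lueker}, we follow the growth of the set of reachable targets. We bound this growth by the conductance argument used for Metropolis chains \cite{lovasz,andrieu}.

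Section \ref{probstat} gives the model and Section \ref{mainres} states the results. Section \ref{achieve} presents the scheme, Section \ref{converse} proves the converse, and Section \ref{conclude} concludes.

\section{Problem Statement}\label{probstat}
We consider $K$ transmitter--receiver pairs. Over $N$ channel uses, Receiver $i$ observes
\begin{equation}
\bb y_i=\sum_{j=1}^K h_{ji}\bb X_j+\bb z_i ,
\end{equation}
where $\bb X_j\in\R^N$ and the $\bb z_i$ are independent standard Gaussian vectors. The gains are drawn once, independently, with
\begin{equation}\label{gains}
h_{ji}\sim\Nor(0,1)\ \ (j\ne i),\qquad h_{jj}\sim\Nor(g_j,1).
\end{equation}
The means $g_j$ are deterministic. Taking $g_j=0$ gives i.i.d.\ gains, and large $g_j$ gives weak interference. All nodes know all gains, and the code may depend on them. We write $\bb h_i=(h_{1i},\dots,h_{Ki})\tr$. For a set $T$ of receivers, $\bb y_T=(\bb y_i)_{i\in T}$, and $\bb H_T$ is the matrix with rows $\bb h_i\tr$, $i\in T$. Logarithms are natural, and the norm of a matrix is its operator norm.

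The messages $W_1,\dots,W_K$ are independent and uniform. All nodes may use a public random variable $Q$, such as dithers or a random codebook, which is independent of the messages and the noise. Transmitter $j$ forms $\bb X_j$ from $W_j$, $Q$ and its own independent private randomness, subject to $\E\|\bb X_j\|^2\le NP$. Receiver $j$ forms an estimate $\hat W_j$ from $(\bb y_j,Q)$.

\begin{defi}[Achievable secure rates]\label{def1}
Let $1\le u\le K-1$. A \emph{coalition} is a set of $K-u$ receivers. A tuple $(R_1,\dots,R_K)$ is achievable if, for every $\epsilon>0$ and all large $N$, some code with message rates at least $R_j-\epsilon$ satisfies
\begin{equation}
\Pr(\hat W_j\ne W_j)\le\epsilon,\qquad I(W_j;\bb y_T|Q)\le N\epsilon
\end{equation}
for every $j$ and every coalition $T\not\ni j$.
\end{defi}

For $u=1$ this is the secrecy requirement of \cite[Definition~1]{source}. For $u=K-1$ there is no collusion. Let $\mathsf C_u(P)$ be the supremum of the achievable sum rates. The minimum energy per secret nat is
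\begin{equation}
\mathsf E_u=\inf_{P>0}\frac{KP}{\mathsf C_u(P)} ,
\end{equation}
and the energy per secret bit is $\mathsf E_u\log 2$.

\section{Main Results}\label{mainres}
\begin{theorem}[Secure rates under collusion]\label{thm1}
There are absolute constants $c\in(0,1)$, $C$ and $K_0$ with the following property. Let $K\ge K_0$, and let the gains follow (\ref{gains}) with $\max_j|g_j|\le c\sqrt K$. With probability at least $1-3/K$, the following hold simultaneously for all $1\le u\le K-1$ and all $P>0$.

(a) Every achievable tuple satisfies, for every $j$,
\begin{equation}\label{upper}
R_j\le u\,e^{-cK/u}\,P .
\end{equation}

(b) All users can simultaneously achieve
\begin{equation}\label{lower}
R_j=(2u)^{-CK/u}\min\{P,1\}.
\end{equation}
\end{theorem}

Part (a) places no restriction on the code. In particular, it covers interference alignment, compute-and-forward and cooperative jamming with independent private randomness. Above the barrier, the scheme behind part (b) gives rates that grow linearly with $\log P$.

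\begin{theorem}[Rates at finite SNR]\label{thm2}
Under the assumptions of Theorem \ref{thm1}, fix $u$ and $P$. With probability at least $1-3/K$,
\begin{equation}\label{finite}
\mathsf C_u(P)\ge\frac{u}{2K}\log P-14\log K-3 ,
\end{equation}
and this bound is met with equal rates for all users.
\end{theorem}

\begin{corollary}\label{cor1}
Let the gains follow (\ref{gains}). The following hold with probability tending to one as $K\to\infty$. In (i)--(iii), assume $\max_j|g_j|\le c\sqrt K$.

(i) $\mathsf E_1=e^{\Theta(K)}$, and $\mathsf C_1(P)\to0$ whenever $P\le e^{cK/2}$.

(ii) $u^{-1}e^{cK/u}\le\mathsf E_u\le(2u)^{CK/u}$ for all $u$. Thus $\mathsf E_u$ is at most polynomial in $K$ if $u=\Omega(K)$, and is superpolynomial if $u=o(K/\log K)$.

(iii) Suppose each message must be hidden from the other $K-1$ receivers jointly, and add $M\le K$ external helpers. Each has power $P$, independent private randomness and independent $\Nor(0,1)$ gains. The minimum total energy per secret bit is superpolynomial if $M=o(K/\log K)$, and is at most polynomial if $M=\Omega(K)$.

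(iv) If instead $\min_j|g_j|\ge2\sqrt K$, then $\mathsf E_u\le2/K$ for all $u$.
\end{corollary}

By (iv), the condition on the direct gains in Theorem \ref{thm1} is sharp up to a constant factor. The corollary is proved in Subsection \ref{proofcor}.

\section{Achievability Scheme}\label{achieve}
The users take turns, with one slot for each user and fresh randomness in each slot. In the slot of user $j$, the other transmitters only jam. The remaining slots are independent of $W_j$ and of this slot, so it suffices to analyze one slot, of length $n$.

\subsection{Codebook construction}
The parameters are a power $P_0$, a lattice spacing $\Delta$ and a smoothing variance $\beta>0$. Let $X_m\sim\Nor(0,P_0)$ and $\xi_m\sim\Nor(0,\beta)$, $1\le m\le K$, be independent. Define
\begin{equation}\label{V}
V_m=\frac{h_{mj}X_m}{\Delta}+\xi_m\pmod 1 .
\end{equation}
Write $X=(X_m)_m$, $V=(V_m)_m$ and $V_{-j}=(V_m)_{m\ne j}$. Let $Y_i=\bb h_i\tr X+Z_i$ be the output of Receiver $i$ in one channel use.

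The codebook of user $j$ has $e^{nR}$ bins of $e^{nR'}$ words each. All its symbols are i.i.d.\ copies of $V_j$. For each $m\neq j$, we draw a dither sequence of $n$ i.i.d.\ copies of $V_m$. The codebook and the dithers are public.

\subsection{Encoding}
Transmitter $j$ privately picks a uniform word in the bin indexed by $W_j$. Every other transmitter uses its dither sequence as its word. For each symbol $v$ of its word, Transmitter $m$ privately draws its input from the law of $X_m$ given $V_m=v$.

At Receiver $j$, each signal thus lies around a coset of the same lattice $\Delta\Z$. Averaged over the public randomness, each input has power $P_0$. We obtain a memoryless wiretap channel with input $V_j$, intended output $(Y_j,V_{-j})$, and an eavesdropper output $(Y_T,V_{-j})$ for each coalition $T\not\ni j$.

\subsection{Decoding}
Let $\hh$ denote differential entropy. On the unit torus it is at most zero. By (\ref{V}),
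\begin{equation*}
V_j-\Big(\frac{Y_j}{\Delta}-\sum_{m\ne j}V_m\Big)=\sum_{m=1}^K\xi_m-\frac{Z_j}{\Delta}\pmod 1 .
\end{equation*}
The right side is a Gaussian of variance $\nu=K\beta+\Delta^{-2}$, reduced modulo one. Denote its entropy by $-D(\nu)$. Then
\begin{equation}\label{bob}
I(V_j;Y_j,V_{-j})\ge\hh(V_j)+D(\nu).
\end{equation}
By the channel coding theorem, Receiver $j$ decodes reliably if $R+R'$ is smaller than the right side. Moreover,
\begin{equation}\label{Dnu}
D(\nu)\ge\max\Big\{-\tfrac12\log(2\pi e\nu),\ \tfrac12e^{-4\pi^2\nu}\Big\}.
\end{equation}
The first bound holds because reduction modulo one cannot increase entropy. For the second, the reduced density has first Fourier coefficient $e^{-2\pi^2\nu}$. Its $L^1$ distance from the uniform density is at least this large, and Pinsker's inequality applies.

\subsection{Analysis of Security}
We give the coalition its noiseless observation $\bb H_TX$. Conditioned on it, $X$ is Gaussian with covariance $P_0\Pi_T$, where $\Pi_T$ is the orthogonal projection onto $\ker\bb H_T$. Put $\rho=P_0/\Delta^2$, and let $\circ$ denote the entrywise product. By Parseval's identity, the conditional density of $V$ has squared $L^2$ norm $1+\chi_{j,T}$, where
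\begin{equation*}
\chi_{j,T}=\sum_{\bb k\in\Z^K\setminus\{0\}}e^{-4\pi^2\beta\|\bb k\|^2-4\pi^2\rho\|\Pi_T(\bb k\circ\bb h_j)\|^2}.
\end{equation*}
Jensen's inequality gives $\hh(V|\bb H_TX)\ge-\log(1+\chi_{j,T})$. Since $\hh(V_{-j}|\bb H_TX)\le0$, the chain rule yields $\hh(V_j|\bb H_TX,V_{-j})\ge-\chi_{j,T}$. With $\chi=\max_{j,\,T\not\ni j}\chi_{j,T}$, we get
\begin{equation}\label{eve}
I(V_j;Y_T,V_{-j})\le\hh(V_j)+\chi .
\end{equation}

We now use the soft-covering lemma \cite{hayashi,cuff}, which holds for general alphabets. It concerns a uniformly chosen word of an i.i.d.\ codebook whose rate exceeds the mutual information of a memoryless channel. It states that the resulting output law approaches the i.i.d.\ output law in expected total variation.

Take $R'$ larger than the right side of (\ref{eve}), and apply the lemma to each bin. For each of the finitely many coalitions, $W_j$ is then within vanishing total variation of being independent of $(\bb y_T,Q)$. As $W_j$ takes $e^{O(n)}$ values, the leakage is $o(n)$. Together with (\ref{bob}), this shows that each slot supports every secure rate
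\begin{equation}\label{slot}
R<D(\nu)-\chi .
\end{equation}
It remains to bound $\chi$. Let $\mathcal G$ be the event that the full channel matrix has norm at most $4\sqrt K$ and that all gains have magnitude at least $K^{-3}$. A $p\times q$ standard Gaussian matrix has norm above $\sqrt p+\sqrt q+s$ with probability at most $e^{-s^2/2}$ \cite{davidson}. Hence $\Pr(\mathcal G^c)\le e^{-K/2}+1/K$.

\begin{lemma}\label{lemchi}
Fix $u$, $\beta$ and $\rho$, and let
\begin{equation*}
\Xi=\sum_{\bb k\in\Z^K\setminus\{0\}}\|\bb k\|^{-u}e^{-4\pi^2\beta\|\bb k\|^2}.
\end{equation*}
The probability that $\mathcal G$ holds and $\chi>(K^{10}/\sqrt\rho)^u\,\Xi$ is at most $K^{-2}$.
\end{lemma}
\begin{IEEEproof}
We first show that, for every unit vector $\bb v$ and $x>0$,
\begin{equation}\label{smallball}
\Pr\big(\|\Pi_T\bb v\|\le x,\ \|\bb H_T\|\le4\sqrt K\big)\le(8K^2x)^u .
\end{equation}
We may assume $x\le1/2$. On this event, some $\bb a$ satisfies $\|\bb H_T\tr\bb a-\bb v\|\le x$. Then $\|\bb a\|\ge1/(8\sqrt K)$, so some $|a_i|\ge1/(8K)$. Project the rows of $\bb H_T$ onto $\bb v^\perp$. The $i$-th projected row lies within $8Kx$ of the span of the others, which has codimension at least $u$ in $\bb v^\perp$. The rows are independent Gaussian vectors with identity covariance. For each $i$, the probability is therefore at most $(8Kx)^u$, whatever their means. A union bound gives (\ref{smallball}).

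Now condition on $\bb h_j$, which is independent of $\bb H_T$. On $\mathcal G$ we have $\|\bb k\circ\bb h_j\|\ge K^{-3}\|\bb k\|$. Using (\ref{smallball}) and $\Gamma(1+u/2)\le K^{u/2}$,
\begin{multline*}
\E\Big[1_{\mathcal G}\,e^{-4\pi^2\rho\|\Pi_T(\bb k\circ\bb h_j)\|^2}\Big]\\
\le\int_0^\infty e^{-s}\Big(\frac{8K^5\sqrt s}{2\pi\sqrt\rho\,\|\bb k\|}\Big)^u ds
\le\Big(\frac{2K^{11/2}}{\sqrt\rho\,\|\bb k\|}\Big)^u .
\end{multline*}
There are $K\binom{K-1}{u-1}\le K^u$ pairs $(j,T)$. Thus $\E[1_{\mathcal G}\chi]\le(2K^{13/2}/\sqrt\rho)^u\,\Xi$, and Markov's inequality completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm1}(b)}
Take $\Delta=1$ and $\beta=1/u$. Then $\nu\le2K/u$, and (\ref{Dnu}) gives $D(\nu)\ge\frac12e^{-80K/u}$. Also,
\begin{equation*}
\Xi\le\Big(\sum_{k\in\Z}e^{-4\pi^2k^2/u}\Big)^K\le\Big(1+\sqrt{\tfrac{u}{4\pi}}\Big)^K\le(2u)^K .
\end{equation*}
Choose
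\begin{equation*}
P_0=\rho=K^{20}\big(4(2u)^Ke^{80K/u}\big)^{2/u}.
\end{equation*}
By Lemma \ref{lemchi}, $\chi\le\frac14e^{-80K/u}$ for every $u$, except with total probability at most $2/K+e^{-K/2}$.

Give each user a fraction $K^{-1}\min\{1,P/P_0\}$ of the time, and keep all transmitters silent otherwise. The power constraint holds. By (\ref{slot}), each user achieves
\begin{equation*}
\frac{1}{4K}\,e^{-80K/u}\min\{1,P/P_0\}.
\end{equation*}
Since $(2u)^{K/u}\ge\max\{K,2^{K/u}\}$, this is at least the rate in (\ref{lower}) for a suitable absolute constant $C$.

\subsection{Proof of Theorem \ref{thm2}}
Take $P_0=P$, $\Delta=K^{-14}P^{u/(2K)}$ and $\beta=1/(K\Delta^2)$. If $\Delta<1$, the right side of (\ref{finite}) is negative, so assume $\Delta\ge1$. Then $\nu=2/\Delta^2$, and (\ref{Dnu}) gives $D(\nu)\ge\log\Delta-2$.

For $\bb k\ne0$ we have $\|\bb k\|^{-u}\le\prod_m\max\{1,|k_m|\}^{-u/K}$. Since $\Gamma(z)\le1/z$ on $(0,1]$,
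\begin{equation*}
\sum_{k\ge1}k^{-\frac uK}e^{-\beta k^2}\le\int_0^\infty x^{-\frac uK}e^{-\beta x^2}dx\le K\beta^{-\frac{K-u}{2K}} .
\end{equation*}
Hence $\Xi\le(3K)^K\beta^{-(K-u)/2}\le K^{4K}\Delta^{K-u}$. With the required probability, Lemma \ref{lemchi} gives
\begin{equation*}
\chi\le K^{14K}\Delta^KP^{-u/2}=1 .
\end{equation*}
By (\ref{slot}), $K$ equal slots achieve the sum rate $\log\Delta-3$, which is (\ref{finite}).

\section{Converse}\label{converse}
A coalition with $K-u$ antennas cannot reproduce the vector $\bb h_j$. However, it only has to reproduce \emph{some subset} of its entries, including the $j$-th, and cancel the others. It can generate the missing interference itself. We show that one of the exponentially many subsets can be reproduced very accurately without amplifying the noise.

\subsection{Imitating the intended receiver}
For $S\subseteq\{1,\dots,K\}$, let $\bb h_{j,S}$ be $\bb h_j$ with its entries outside $S$ set to zero.

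\begin{lemma}\label{lemsim}
Fix any gains. Let $j\in S$ and $\|\bb a\|\le1/2$, and put $\bb r=\bb h_{j,S}-\bb H_T\tr\bb a$. Every code satisfies
\begin{equation}
I(W_j;\bb y_j|Q)\le I(W_j;\bb y_T|Q)+\|\bb r\|^2NP .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\tilde{\bb y}=\sum_mr_m\bb X_m+\tilde{\bb z}$, where $\tilde{\bb z}$ is independent white Gaussian noise of variance $1-\|\bb a\|^2\ge3/4$. Then
\begin{equation*}
\bb y'=\sum_{i\in T}a_i\bb y_i+\tilde{\bb y}=\sum_{m\in S}h_{mj}\bb X_m+\bb z',
\end{equation*}
where $\bb z'$ is standard Gaussian noise. Given $Q$, the signal $\sum_{m\notin S}h_{mj}\bb X_m$ is independent of $(W_j,\bb y')$. Adding it to $\bb y'$ reproduces the joint law of $(Q,W_j,\bb y_j)$. By data processing,
\begin{align*}
I(W_j;\bb y_j|Q)&\le I(W_j;\bb y'|Q)\le I(W_j;\bb y_T,\tilde{\bb y}|Q)\\
&\le I(W_j;\bb y_T|Q)+\hh(\tilde{\bb y}|Q)-\hh(\tilde{\bb z}).
\end{align*}
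The inputs are independent given $Q$, so their conditional variances add. The last difference is therefore at most $\frac N2\log(1+\frac43\|\bb r\|^2P)\le\|\bb r\|^2NP$.
\end{IEEEproof}

The main step is the following lemma, proved in the next two subsections.

\begin{lemma}\label{lemcomb}
There is an absolute $c>0$ such that the following holds for large $K$ when $\max_i|g_i|\le c\sqrt K$. Fix $u$, $j$ and a coalition $T\not\ni j$. With probability at least $1-e^{-c\sqrt K}$, there are $S\ni j$ and $\bb a$ with
\begin{equation*}
\|\bb a\|\le\tfrac12,\qquad\|\bb h_{j,S}-\bb H_T\tr\bb a\|^2\le u\,e^{-cK/u}.
\end{equation*}
\end{lemma}

To deduce Theorem \ref{thm1}(a), apply Lemma \ref{lemcomb} to one fixed coalition for each pair $(j,u)$. The total failure probability is at most $K^2e^{-c\sqrt K}$, and the good event does not depend on $P$ or on the code. On this event, Lemma \ref{lemsim}, Fano's inequality and Definition \ref{def1} give (\ref{upper}). For large $K$, the failure probabilities of parts (a) and (b) sum to at most $3/K$.

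\subsection{Subset sums in high dimension}
Let $\gamma$ be the standard Gaussian measure on $\R^d$, with density $\varphi$. Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality \cite{borell} states that the $s$-neighborhood of a Borel set $B$ has measure at least $\Phi(\Phi^{-1}(\gamma(B))+s)$.

\begin{lemma}\label{lemhit}
For each $b>0$ there is a constant $C_b$ with the following property. Let $w_0,w_1,\dots,w_n$ be independent vectors in $\R^d$, with $w_0\sim\gamma$. For $m\ge1$, suppose that $w_m$ and $-w_m$ have the same law, that this law is a convolution with $\Nor(0,\sigma^2I)$, and that $\E\|w_m\|^2\le b$. Let $A$ be a Borel set, and suppose
\begin{equation*}
\gamma(A)\ge e^{-L},\qquad1\le L\le\sigma^{-2},\qquad n\sigma\ge C_b\sqrt L .
\end{equation*}
Then, with probability at least $1-2e^{-\sqrt L}$, some $S'\subseteq\{1,\dots,n\}$ satisfies $w_0+\sum_{m\in S'}w_m\in A$.
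\end{lemma}
\begin{IEEEproof}
For $0<p<1$, write $\bar p=\min\{p,1-p\}$ and $f(p)=\bar p\sqrt{\log(1/\bar p)}$.

\emph{Step 1: growth from one vector.} Let $w$ be one of $w_1,\dots,w_n$. Let $B$ be a Borel set of measure $p=\gamma(B)$, with $\bar p\ge e^{-L}$. Define
\begin{equation*}
\psi_B(w)=\int_{B^c}1_B(x+w)\min\{\varphi(x),\varphi(x+w)\}\,dx .
\end{equation*}
Then $0\le\psi_B(w)\le\bar p$ and $\gamma(B\cup(B-w))\ge p+\psi_B(w)$. We claim that, for some $c_b\in(0,1)$ depending only on $b$,
\begin{equation}\label{growth}
\E\,\psi_B(w)\ge c_b\,\sigma f(p).
\end{equation}
The argument follows \cite{lovasz,andrieu}. Let $k$ be the density of $w$, which is even. Put
\begin{equation*}
q(x,y)=k(y-x)\min\{1,\varphi(y)/\varphi(x)\},
\end{equation*}
and $q(x,B)=\int_Bq(x,y)\,dy$. Since $\varphi(x)q(x,y)$ is symmetric,
\begin{equation}\label{flow}
\E\,\psi_B(w)=\int_{B^c}q(x,B)\,d\gamma=\int_Bq(x,B^c)\,d\gamma .
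\end{equation}
Let $\alpha=\frac12e^{-b/2}$. By the symmetry of $w$ and Jensen's inequality,
\begin{equation*}
q(x,\R^d)\ge\E\big[e^{-\|w\|^2/2}1_{\{\langle x,w\rangle\le0\}}\big]\ge\alpha .
\end{equation*}

Suppose that $\|x-x'\|\le\alpha\sigma$, and label the points so that $\|x\|\le\|x'\|$. Because of the Gaussian component of $w$, the densities $k(\cdot-x)$ and $k(\cdot-x')$ are within total variation $\alpha/\sqrt{2\pi}\le\alpha/2$. Since also $\varphi(x')\le\varphi(x)$,
\begin{equation*}
\int\min\{q(x,y),q(x',y)\}\,dy\ge q(x,\R^d)-\frac\alpha2\ge\frac\alpha2 .
\end{equation*}
Consequently, the sets
\begin{align*}
B_1&=\{x\in B:q(x,B^c)<\alpha/4\},\\
B_2&=\{x\notin B:q(x,B)<\alpha/4\}
\end{align*}
are at distance at least $\alpha\sigma$. Let $B_3$ be the complement of their union. By (\ref{flow}), $\E\,\psi_B(w)\ge\alpha\gamma(B_3)/8$.

Consider the interval from $\Phi^{-1}(\gamma(B_1))$ to $\Phi^{-1}(1-\gamma(B_2))$, which may be infinite. It has normal probability $\gamma(B_3)$ and contains $z=\Phi^{-1}(p)$. By isoperimetry, its length is at least $\alpha\sigma$. Therefore
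\begin{equation*}
\gamma(B_3)\ge\alpha\sigma\,\Phi'(|z|+\alpha\sigma)\ge e^{-1}\alpha\sigma\,\Phi'(z),
\end{equation*}
where we used $|z|\le\sqrt{2L}\le\sqrt2/\sigma$, $\alpha\le1/2$ and $\sigma\le1$. The usual normal tail estimates show that $\Phi'(z)$ is at least an absolute constant times $f(p)$. This proves (\ref{growth}).

\emph{Step 2: iteration.} Let $A_0=A$ and $A_m=A_{m-1}\cup(A_{m-1}-w_m)$. The event in the lemma is $\{w_0\in A_n\}$. The measures $p_m=\gamma(A_m)$ are nondecreasing. Define
\begin{equation*}
\zeta_m=\psi_{A_{m-1}}(w_m)/f(p_{m-1})
\end{equation*}
if $p_{m-1}\le1-e^{-L}$, and $\zeta_m=1$ otherwise. Then $0\le\zeta_m\le2$. By (\ref{growth}), the mean of $\zeta_m$ given $w_1,\dots,w_{m-1}$ is at least $c_b\sigma$. Since $e^{-x}\le1-x/3$ on $[0,2]$,
\begin{equation}\label{mgf}
\E\,e^{-\sum_m\zeta_m}\le e^{-c_bn\sigma/3}.
\end{equation}

We have $f(x)\le2f(p)$ for $p\le x<p+\bar p$. Hence, if $p_n\le1-e^{-L}$, then
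\begin{equation*}
\frac12\sum_{m=1}^n\zeta_m\le\int_{p_0}^{p_n}\frac{dx}{f(x)}\le\int_{e^{-L}}^{1-e^{-L}}\frac{dx}{f(x)}\le4\sqrt L .
\end{equation*}
Take $C_b=27/c_b$. By (\ref{mgf}), this has probability at most $e^{8\sqrt L-9\sqrt L}=e^{-\sqrt L}$. Otherwise, the independent vector $w_0$ misses $A_n$ with probability at most $e^{-L}$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lemcomb}}
We use a standard estimate. Let $\bb M$ be a $p\times q$ matrix, $q\le p$, with independent unit-variance Gaussian entries and $\|\E\bb M\|\le\sqrt p$. Except with probability $2e^{-p/2}$, its singular values satisfy
\begin{equation}\label{sv}
s_{\max}\le4\sqrt p,\qquad s_{\min}\ge\theta\sqrt p\ \text{ if }p\ge(1+\kappa)q,
\end{equation}
where $\theta>0$ depends only on $\kappa>0$. The first bound is the norm estimate quoted before Lemma \ref{lemchi}. For the second, a volume bound gives $\Pr(\|\bb Mx\|\le5\theta\sqrt p)\le(9\theta)^p$ for each unit vector $x$. The unit sphere has a $\theta$-net of size at most $(3/\theta)^q$, and $(9\theta)^p(3/\theta)^q\le e^{-p}$ for small $\theta$. The first bound extends the estimate from the net to the sphere.

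We will choose a large absolute integer $\ell$, and then a small absolute $\delta\le1/4$. Set
\begin{equation*}
d=\lfloor\delta K/(100\ell)\rfloor,\qquad n=\ell d .
\end{equation*}
The constant $c$ is chosen last, so that $c\sqrt K\le\delta\sqrt d/2$ and $cK\le d$. An event is called \emph{typical} if it fails with probability $e^{-\Omega(K)}$.

Typically $|h_{jj}|\le\delta\sqrt d$. If $u>d/2$, take $S=\{j\}$ and $\bb a=0$. This suffices, since $h_{jj}^2\le u/8\le ue^{-d/u}$. From now on, assume $u\le d/2$.

\emph{Step 1: selecting transmitters.} Divide the transmitters other than $j$ into three fixed groups, each of size at least $K/4$.

In the first group, mark each $m$ independently with probability $\exp(h_{mj}^2/2-h_{mj}^2/(2\delta^2))$. Each index is marked with overall probability $\delta$. Given the marks, the marked gains are i.i.d.\ $\Nor(0,\delta^2)$. Let $S_0$ consist of the first $2d$ marked indices.

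In the second group, each index satisfies $\delta\le|h_{mj}|\le2\delta$ with probability at least $\delta/2$. Let $S_1$ consist of the first $n$ such indices. Let $S_2$ be any $d$ indices of the third group.

Typically these sets exist. Condition on them, on $h_{jj}$, and on the magnitudes $|h_{mj}|$ for $m\in S_1$. The vector $\bb h^0=(h_{mj})_{m\in S_0}$ has law $\Nor(0,\delta^2I)$, and the signs on $S_1$ are independent and uniform. These variables and $\bb H_T$ are mutually independent. We will take
\begin{equation*}
S=\{j\}\cup S_0\cup S',\qquad S'\subseteq S_1 .
\end{equation*}
The combiner will be exact in all coordinates outside $S_2$.

\emph{Step 2: solving the exact equations.} Let $\mathcal M=\{j\}\cup S_0\cup S_1$. Condition on the columns of $\bb H_T$ outside $\mathcal M\cup S_2$, and restrict $\bb a$ to their orthogonal complement. Almost surely, this space has dimension
\begin{equation*}
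p=|\mathcal M|+d-u\in[\ell d,(\ell+3)d].
\end{equation*}
Project the remaining columns onto it and use orthonormal coordinates. The columns in $\mathcal M$ form a $p\times|\mathcal M|$ matrix $\bb B$, and those in $S_2$ form a $p\times d$ matrix $\bb F$. Their entries are independent unit-variance Gaussians. Their means, and all projections of their means, have norm at most $\max_i|g_i|\le\sqrt{d/2}$.

Let $\bb U=\bb B(\bb B\tr\bb B)^{-1}$. Let the $d-u$ columns of $\bb O$ be an orthonormal basis of $\ker\bb B\tr$. Put
\begin{equation*}
\bb G=\bb F\tr\bb U,\qquad\bb J=\bb F\tr\bb O .
\end{equation*}
For $\bb v\in\R^{\mathcal M}$ and $\bb x\in\R^{d-u}$, consider
\begin{equation}\label{comb}
\bb a=\bb U\bb v-\bb O\bb x .
\end{equation}
Then $\bb H_T\tr\bb a$ equals $\bb v$ on $\mathcal M$, equals $\bb G\bb v-\bb J\bb x$ on $S_2$, and vanishes elsewhere.

\emph{Step 3: matrix estimates.} Subscripts on $\bb B$, $\bb U$ and $\bb G$ select columns. We show that the following bounds are typical. Here $C_1\ge1$ is independent of $\ell$ and $\delta$, and $C(\ell)$ depends only on $\ell$.
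\begin{enumerate}
\item $\|\bb B\|\le4\sqrt p$ and $\|\bb U\|\le C(\ell)/\sqrt d$.
\item $\|\bb G_m\|\le C_1$ for every $m\in\mathcal M$.
\item The $d$ singular values of $\bb G_{S_0}$ lie in $[1/C_1,C_1]$.
\item $\|\bb J\|\le4\sqrt d$ and $\det(\bb J\tr\bb J)^{1/2}\ge6^{-d}\sqrt{(d-u)!}$.
\end{enumerate}
The first follows from (\ref{sv}) with $\kappa=1/(2\ell+6)$.

For the second, $1/\|\bb U_m\|$ is the distance from $\bb B_m$ to the span of the other columns. That span has codimension $d-u+1\ge d/2$. So (\ref{sv}) with $q=1$ gives $\|\bb U_m\|=O(1/\sqrt d)$, with an absolute constant. Given $\bb B$, it also gives $\|\bb F\tr\bb U_m\|\le4\sqrt d\,\|\bb U_m\|$.

For the third, let $\tilde{\bb B}$ be the projection of $\bb B_{S_0}$ onto the orthogonal complement of the other columns of $\bb B$. Then $\bb U_{S_0}=\tilde{\bb B}(\tilde{\bb B}\tr\tilde{\bb B})^{-1}$. Given those columns, $\tilde{\bb B}$ is a $(3d-u)\times2d$ Gaussian matrix in orthonormal coordinates. By (\ref{sv}) with $\kappa=1/4$, all singular values of $\bb U_{S_0}$ are of order $1/\sqrt d$. Given $\bb B$, the projection of $\bb F$ onto the range of $\bb U_{S_0}$ is a $2d\times d$ Gaussian matrix. All its singular values are of order $\sqrt d$. Multiplying the two estimates proves the claim.

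For the fourth, $\bb J$ is a $d\times(d-u)$ Gaussian matrix given $\bb B$, so (\ref{sv}) bounds its norm. The square root of the determinant is the product of the Gram--Schmidt lengths of its columns. Given the earlier columns, each length is the norm of a Gaussian vector with identity covariance, in dimension $s=d,d-1,\dots,u+1$. The mean reciprocal of such a norm is largest when the vector is centered. It is then at most $2/\sqrt s$, since $s\ge2$. Thus
\begin{equation*}
\E\det(\bb J\tr\bb J)^{-1/2}\le2^d\sqrt{u!/d!}\le2^d/\sqrt{(d-u)!},
\end{equation*}
and Markov's inequality applies.

\emph{Step 4: the target set.} Let $\eta=\sqrt u\,e^{-d/u}$, and define
\begin{equation*}
A^*=\{\bb J\bb x+\bb t:\ \|\bb x\|\le\delta,\ \bb J\tr\bb t=0,\ \|\bb t\|\le\delta\eta\}.
\end{equation*}
This set lies in the ball of radius $5\delta\sqrt d$ about the origin of $\R^d$. The unit ball of $\R^s$ has volume at least $s^{-s/2}$, and $s!\ge(s/e)^s$. The fourth estimate therefore gives
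\begin{equation}\label{vol}
\mathrm{vol}(A^*)\ge6^{-d}e^{-d/2}\,\delta^d\,(\eta/\sqrt u)^u\ge(\delta/27)^d .
\end{equation}

\emph{Step 5: independent steps.} Condition on a typical $\bb B$, and let $\tau=1/(4\sqrt p)$. The matrices $\bb G$ and $\bb J$ are independent, because $\bb U\tr\bb O=0$. The rows of $\bb G$ are independent Gaussian vectors with covariance $(\bb B\tr\bb B)^{-1}\succeq\tau^2I$. On an enlarged probability space, we can therefore write
\begin{equation*}
\bb G=\bb G'+\tau\bb G'' .
\end{equation*}
Here $\bb G''$ is independent of $(\bb G',\bb J)$. Its columns in $S_1$ are i.i.d.\ standard Gaussian, and its other columns are zero. All these matrices are independent of $\bb h^0$ and of the signs on $S_1$.

Typically $\tau\|\bb G''_m\|\le1$, and hence $\|\bb G'_m\|\le C_1+1$, for all $m\in S_1$. This last bound, and the bounds on $\bb G_j$, $\bb G_{S_0}$ and $\bb J$, depend only on $(\bb G',\bb J)$. Condition on a value of $(\bb G',\bb J)$ that satisfies them. This leaves the law of $\bb G''$ unchanged. Define
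\begin{align*}
\Lambda&=\delta^{-1}(\bb G_{S_0}\bb G_{S_0}\tr)^{-1/2},&w_0&=\Lambda\bb G_{S_0}\bb h^0,\\
A&=\Lambda(A^*-h_{jj}\bb G_j),&w_m&=h_{mj}\Lambda\bb G_m,
\end{align*}
for $m\in S_1$. The singular values of $\delta\Lambda$ lie in $[1/C_1,C_1]$.

We check the hypotheses of Lemma \ref{lemhit}. The vectors $w_0$ and $(w_m)_{m\in S_1}$ are independent, and $w_0\sim\gamma$. Each $w_m$ is symmetric because $h_{mj}$ has a uniform sign. The term $\bb G''_m$ gives it an independent Gaussian component with covariance at least $\sigma^2I$, where $\sigma=\tau/C_1$. Also,
\begin{equation*}
\E\|w_m\|^2\le b:=4C_1^2\big((C_1+1)^2+1\big).
\end{equation*}
By (\ref{vol}), $\mathrm{vol}(A)\ge(27C_1)^{-d}$. The set $A$ lies in the ball of radius $C_1(5+C_1)\sqrt d$ about the origin. Hence $\gamma(A)\ge e^{-L}$ with $L=C_2d$, where $C_2\ge1$ depends only on $C_1$. Finally,
\begin{equation*}
\sigma^{-2}\ge\ell d,\qquad n\sigma\ge\frac{\ell\sqrt d}{4C_1\sqrt{\ell+3}} .
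\end{equation*}
The constants $b$, $C_1$ and $C_2$ do not depend on $\ell$ or $\delta$. We now fix $\ell$ so large that $L\le\sigma^{-2}$ and $n\sigma\ge C_b\sqrt L$.

\emph{Step 6: the combiner.} By Lemma \ref{lemhit}, except with probability $2e^{-\sqrt d}$, some $S'\subseteq S_1$ satisfies $w_0+\sum_{m\in S'}w_m\in A$. Let $\bb v$ be the restriction of $\bb h_{j,S}$ to $\mathcal M$. The last condition says that $\bb G\bb v\in A^*$, so $\bb G\bb v=\bb J\bb x+\bb t$ with $\|\bb x\|\le\delta$ and $\|\bb t\|\le\delta\eta$. The combiner (\ref{comb}) then satisfies
\begin{equation*}
\|\bb h_{j,S}-\bb H_T\tr\bb a\|^2=\|\bb t\|^2\le u\,e^{-2d/u}\le u\,e^{-cK/u}.
\end{equation*}
Typically $\|\bb h^0\|^2\le8\delta^2d$, and so $\|\bb v\|^2\le(9+4\ell)\delta^2d$. By the first estimate of Step 3,
\begin{equation*}
\|\bb a\|\le\delta\big(C(\ell)\sqrt{9+4\ell}+1\big).
\end{equation*}
We fix $\delta$ so that this is at most $1/2$. The total failure probability is $2e^{-\sqrt d}+e^{-\Omega(K)}$, which is at most $e^{-c\sqrt K}$ for small $c$ and large $K$. This proves Lemma \ref{lemcomb}, and with it Theorem \ref{thm1}.

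\subsection{Proof of Corollary \ref{cor1}}\label{proofcor}
Summing (\ref{upper}) over $j$, and using (\ref{lower}) at $P=1$, gives (i) and (ii).

For (iii), give the helpers fictitious receivers. This yields a network with $K'=K+M$ users, in which we take $u=M+1$. The $K-1$ real receivers other than $j$ form a coalition in this network. Lemmas \ref{lemsim} and \ref{lemcomb}, applied to these $K$ coalitions, bound the total energy per secret nat from below by $u^{-1}e^{cK'/u}$. Conversely, apply Theorem \ref{thm1}(b) and treat the helpers' messages as private randomness. Since $K'\le2K$, the energy is at most $2(2u)^{CK'/u}$. These two bounds give (iii).

For (iv), with high probability $h_{jj}^2\ge3K$ and $\sum_{i\ne j}h_{ji}^2\le2K$ for all $j$. Let the users transmit one at a time, with power $KP$ and no jamming. Gaussian wiretap coding \cite{leung} achieves the sum rate
\begin{equation*}
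\frac12\log\frac{1+3K^2P}{1+2K^2P}.
\end{equation*}
This is asymptotic to $K^2P/2$ as $P\to0$, so $\mathsf E_u\le2/K$.

\section{Conclusion}\label{conclude}
We considered interference channels with random Gaussian gains, direct links of mean at most $c\sqrt K$, and transmitters that share no secret. With high probability, hiding each message from all other receivers jointly costs $e^{\Theta(K)}$ energy per secret bit. The cost becomes polynomial when a fixed fraction of the receivers stays out of the coalition, or when linearly many helpers are added. It remains superpolynomial when either number is $o(K/\log K)$.

Our constants are not optimized, and the converse is an asymptotic statement in $K$. When $u$ grows, our upper and lower exponents differ by a factor of order $\log(2u)$, so the exact boundary of polynomial cost between $u\approx K/\log K$ and $u\approx K$ remains open. The converse also does not determine the capacity at SNRs far above the exponential barrier.

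\end{document}
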